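# Optimal Learning Bounds for Moment-Based Domain Adaptation from Fewer Samples than Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based domain adaptation compares a source and a target distribution through finitely many sample moments. Zellinger bounded the target risk in this setting for smooth high-entropy densities, using $m$ moments in each of $d$ coordinates. Even for identical distributions, that bound needs a sample of size $k\gtrsim d^2$. We prove a bound on the same class for which $k\gtrsim\sqrt d$ suffices. Its leading sampling term has order $(dm\log(1/\delta))^{1/4}k^{-1/2}$ with an absolute constant, and a lower bound shows that this order is optimal. The constant of its entropy term is optimal as well. When the source risk is small, all adaptation terms enter squared. We also give a bound for arbitrary densities and any $D$ polynomial moments, including mixed ones. It needs a sample of size about $D^{2/3}$, and its rate is again optimal.

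## 1 Motivation and General Idea

A classifier is often trained on one distribution and used on another. Many algorithms respond by aligning a few moments of the two samples, so one needs to know what this alignment guarantees.

The main theorem of Zellinger's thesis [22, Section 3.5], see also [24], gives an answer for a class $\mathcal H_{m,\epsilon}$ of densities on $[0,1]^d$. In the notation of Section 3, with probability $1-\delta$,

$$
R_q(f)\le R_p(f)+\lambda^*+\sqrt{2eC_m}\,\|\hat\mu_p-\hat\mu_q\|_1+\sqrt{\frac{8C_m\,dm}{k\delta}}+\sqrt{8\epsilon},\qquad C_m=2e^{(3m-1)/2}. \tag{1}
$$

The source risk $R_p(f)$ is then replaced by its Vapnik–Chervonenkis (VC) bound. The theorem assumes $k\ge4C_m^2(m+1)^2m/\delta$ and $\|\hat\mu_p-\hat\mu_q\|_1\le(2e(m+1)C_m)^{-1}$.

Two limitations of (1) remain however its constants are improved.

First, the distance between sample moments is biased. If $p$ and $q$ are both uniform and $m$ is fixed, the $\ell^1$-distance between their sample Legendre moments has order $d/\sqrt k$. The squared Euclidean distance still has mean $2dm/k$. Bounds built on these distances need more sample points than moments.

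Second, $\epsilon$ is small only if the coordinates are nearly independent. The bound pays for dependence even when source and target share it.

This leads to our question: *how many sample points are needed to certify, from moments, that a classifier transfers?*

We answer it by constructing upper confidence bounds for the Jensen–Shannon divergence from debiased moment distances.

- Theorem 1 replaces the order $d^2$ by $\sqrt d$, removes both side conditions of (1), and gives a fast rate for small source risk. It also replaces $\epsilon$ by a smaller quantity that vanishes for $p=q$.
- Theorem 2 shows that the leading sampling term is optimal in $d$, $m$, $k$ and $\delta$, even among procedures that see the full unlabeled samples.
- Theorems 3 and 4 give matching upper and lower rates without entropy, smoothness or independence conditions on the individual densities.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 develops the approach, Section 5 states the learning bounds, and Section 6 contains the proofs.

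## 2 Related Work

The closest result is (1). It combines the risk decomposition of Ben-David et al. [3] with the approximation theory of Barron and Sheu [2]. Zellinger and Moser [23] later bounded the $L^1$-distance of smooth univariate densities with equal moments. That result concerns approximation rather than sampling. Risk bounds in terms of the Jensen–Shannon divergence were given by Shui et al. [18], and fast rates for related divergences by Wang and Mao [21]. Lemma 1 is an elementary bound of this kind.

Debiasing a squared difference of means is standard in high-dimensional testing [1, 6], and the thesis mentions unbiased moment distances in its Section 4.4. We use a sample split, as in [13]. Sublinear sample sizes are known for testing exact product distributions on finite alphabets [4, 5]. Here the coordinates may be dependent, and the goal is a confidence bound for every pair in the class. We control the dependence by the argument behind the level-one and level-two inequalities of Boolean analysis [20]. The proof of Theorem 2 combines Ingster's second-moment method [11] with the complex product of Salem and Zygmund [17].

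Theorem 3 uses a regularized Hotelling statistic. Such statistics were studied for kernel tests by Harchaoui et al. [10] and by Hagrass et al. [9], who obtain minimax testing rates under conditions on a kernel operator. Our approximation term measures the distance to a density ratio model [15]. On finite alphabets, the rate in Theorem 3 is that of Hellinger closeness testing, due to Diakonikolas and Kane [8] and Daskalakis et al. [7]. Our variance estimate is a matrix analogue of the flattening argument in [8], and Theorem 4 follows by reduction to their lower bound.

## 3 Problem Formulation

All densities are on $[0,1]^d$, and $p_i$ is the $i$-th marginal of $p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

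Let $m\ge2$. Let $\phi=(\phi_1,\dots,\phi_m)^\top$ consist of the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,m$. Since $\|\phi_j\|_\infty^2=2j+1$,

$$
|\phi(x)|^2\le2m^2,\qquad \|g\|_\infty\le(m+1)\|g\|_{L^2}\quad\text{for }g\in\mathbb R_m[x]. \tag{2}
$$

Put $\Phi(x)=(\phi(x_1),\dots,\phi(x_d))\in\mathbb R^{dm}$ and $\mu_p=\int\Phi\,p$. A subscript $i$ on a moment vector selects the block of coordinate $i$.

Let $h(p)=-\int p\log p$, and let $p^*$ be the density of maximum entropy with moments $\mu_p$. It exists and equals $\prod_ip_i^*(x_i)$ with $\log p_i^*\in\mathbb R_m[x]$ [22, Sections 2.4 and 3.6]. We call $\epsilon(p)=h(p^*)-h(p)$ the *entropy deficit* of $p$.

**Definition 1.** Let $B=(3m-6)/2$. The class $\mathcal H_m$ consists of the densities $p$ with

$$
\|\log p\|_\infty\le B,\qquad \log p_i\in W_2^m,\qquad \|\partial^m\log p_i\|_{L^2}\le5^{m-4}\quad(i=1,\dots,d).
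$$

The class of [22] is $\mathcal H_{m,\epsilon}=\{p\in\mathcal H_m:\epsilon(p)\le\epsilon\}$.

Let $\mathcal F$ be a class of measurable $\{0,1\}$-valued classifiers, and let $l_p,l_q$ be measurable labeling functions with values in $[0,1]$. Define

$$
R_p(f)=\int|f-l_p|\,p,\qquad R_q(f)=\int|f-l_q|\,q,\qquad\lambda^*=\inf_{f'\in\mathcal F}\big(R_p(f')+R_q(f')\big).
$$

**Problem.** Given independent $k$-sized samples $X_p$ from $p$ and $X_q$ from $q$, bound $R_q(f)$ for all $f\in\mathcal F$ in terms of $R_p(f)+\lambda^*$ and sample moments.

We write $\hat E_p,\hat E_q$ for sample averages, so that $\hat\mu_p=\hat E_p\Phi$. We take $k$ even, which costs at most one point. All our bounds increase with $R_p(f)$. The VC bound on $R_p(f)$ can therefore be substituted as in [22], at the cost of adding its failure probability.

## 4 Approach by Divergence Analysis

With $\nu=(p+q)/2$, the Jensen–Shannon divergence is

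$$
d_{\rm JS}(p,q)=\tfrac12d_{\rm KL}(p,\nu)+\tfrac12d_{\rm KL}(q,\nu)\le\log2 .
$$

We pass from the risk to this divergence, then to moments, and finally to samples. The lemmas are proved in Subsections 6.1–6.3.

### 4.1 From Risk to Divergence

**Lemma 1.** *Let $p,q$ be densities with $d_{\rm JS}(p,q)\le\Gamma$. For every $f\in\mathcal F$, with $R=R_p(f)+\lambda^*$,*

$$
R_q(f)\le R+\min\big\{\sqrt{2\Gamma},\ \sqrt{8R\Gamma}+4\Gamma\big\}. \tag{3}
$$

In particular, $R=0$ gives $R_q(f)\le4\Gamma$. An additive bound through the $L^1$-distance loses this fast rate.

### 4.2 From Divergence to Moments

Only the part of the entropy deficit that disappears on mixing the two domains matters. Define

$$
\epsilon(p,q)=\Big(\frac{\epsilon(p)+\epsilon(q)}2-\epsilon(\nu)\Big)_+,\qquad J_i=\int_0^1(p_i^*-q_i^*)\log\frac{p_i^*}{q_i^*}.
$$

Then $\epsilon(p,q)\le\epsilon$ on $\mathcal H_{m,\epsilon}$, and $\epsilon(p,p)=0$.

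**Lemma 2.** *For $p,q\in\mathcal H_m$,*

$$
\epsilon(p,q)\le d_{\rm JS}(p,q)\le\epsilon(p,q)+\frac14\sum_{i=1}^dJ_i .
$$

The next lemma limits how far a member of $\mathcal H_m$ can be from the uniform density. None of its bounds depends on $d$.

**Lemma 3.** *Let $p\in\mathcal H_m$ and $G_p=\int\Phi\Phi^\top p$.*

*(a) For every $i$, $\ p_i/2\le p_i^*\le2p_i$.*

*(b) At most $6m^3$ indices $i$ satisfy $\|\log p_i^*\|_\infty>1$.*

*(c) For all $u\in\mathbb R^{dm}$ and $s\ge1$, $\ \|\langle u,\Phi\rangle\|_{L^s(p)}\le6m^{3/2}\sqrt s\,|u|$. Moreover, $\|G_p-I\|_F\le22m^3$.*

### 4.3 A Debiased Moment Distance

Split each sample into halves. Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be the values of $\hat\mu_p-\hat\mu_q$ computed from the first and second halves, and put

$$
\hat U=\langle\Delta^{(1)},\Delta^{(2)}\rangle .
$$

This is an unbiased estimate of $|\mu_p-\mu_q|^2$, and it never exceeds $|\hat\mu_p-\hat\mu_q|^2$.

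**Lemma 4.** *There is an absolute constant $C_1$ such that, for $p,q\in\mathcal H_m$, $t\ge1$ and $k\ge C_1m^6t$, with probability at least $1-7e^{-t}$,*

$$
\big|\hat U-|\mu_p-\mu_q|^2\big|\le\frac14|\mu_p-\mu_q|^2+\frac{48\sqrt{dmt}+C_1m^3t}{k}.
$$

On the few coordinates in Lemma 3(b), the Euclidean distance can understate $J_i$. We add a normalized term for them.

**Definition 2.** With $g$ applied to coordinate $i$ and $0/0=0$, let

$$
\hat H_i=\sup_{g\in\mathbb R_m[x]}\frac{(\hat E_pg-\hat E_qg)^2}{\hat E_pg^2+\hat E_qg^2},\qquad
\hat T_i=\min\big\{12m\hat H_i,\ 2e^B|\hat\mu_{p,i}-\hat\mu_{q,i}|^2\big\}.
$$

Let $\hat T$ be the sum of the $\min\{d,12m^3\}$ largest $\hat T_i$. The *debiased moment distance* is $\hat d=\hat U_++\hat T$.

The statistic $\hat d$ uses only marginal moments of the half-samples, of order at most $2m$.

## 5 Learning Bounds

### 5.1 Smooth Densities

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $p,q\in\mathcal H_m$, $\delta\in(0,1)$, $t=\log(8/\delta)$, and*

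$$
\Gamma=\epsilon(p,q)+\hat d+r_k,\qquad r_k=\frac{48\sqrt{dmt}+C_0m^6t}{k}.
$$

*(a) With probability at least $1-\delta$, we have $d_{\rm JS}(p,q)\le\Gamma$. On this event, every $f\in\mathcal F$ satisfies*

$$
R_q(f)\le R_p(f)+\lambda^*+\min\Big\{\sqrt{2\Gamma},\ \sqrt{8(R_p(f)+\lambda^*)\Gamma}+4\Gamma\Big\}.
$$

*(b) With probability at least $1-\delta$, we have $\min\{1,\Gamma\}\le C\big(m^4d_{\rm JS}(p,q)+r_k\big)$.*

Part (b) shows that the bias has not been hidden in $\hat d$. For $p=q$ and $d\ge m^{11}t$, the entire adaptation term is at most $C(dmt)^{1/4}/\sqrt k$ with probability $1-\delta$, whenever this quantity is below one.

For a direct comparison with (1), note that $2\hat d\le6e^B|\hat\mu_p-\hat\mu_q|^2$ and $6e^B\le C_m/4$. This gives the following weaker form.

**Corollary 1.** *For $p,q\in\mathcal H_{m,\epsilon}$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

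$$
R_q(f)\le R_p(f)+\lambda^*+\tfrac12\sqrt{C_m}\,|\hat\mu_p-\hat\mu_q|+\sqrt{2r_k}+\sqrt{2\epsilon}.
$$

There are no side conditions. The moment and entropy terms are smaller than those in (1), in any orthonormal basis. The sampling term is at most an absolute multiple of the one in (1), and it has no exponential factor.

We next show that no other statistic improves the leading sampling term.

**Theorem 2.** *Let $m\ge3$, $\delta\le1/8$, $t=\log(8/\delta)\le d/m$ and $K\ge0$. Let $\Psi$ be a measurable function of the two unlabeled samples. Suppose that for all $\epsilon\ge0$, all $p,q\in\mathcal H_{m,\epsilon}$, all $\mathcal F$ and all $l_p=l_q$, with probability at least $1-\delta$,*

$$
R_q(f)\le R_p(f)+\lambda^*+\Psi+K\sqrt\epsilon\qquad\text{for all }f\in\mathcal F .
$$

*If $\Psi\le\rho$ with probability at least $1-\delta$ when $p$ and $q$ are uniform, then*

$$
\rho\ge c_K\min\big\{1,(dmt)^{1/4}/\sqrt k\big\},
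$$

*where $c_K>0$ depends only on $K$.*

**Example 1.** The constant in $\sqrt{2\epsilon}$ is optimal too. For any $p,q$, let $E=\{q>p\}$, $l_p=l_q=1_E$ and $\mathcal F=\{0,1_E\}$. Then

$$
\lambda^*=0,\qquad R_q(0)-R_p(0)=\tfrac12\|p-q\|_{L^1}. \tag{4}
$$

Now let $d\ge2$, $m\ge3$, and $S=\operatorname{sign}((x_1-\frac12)(x_2-\frac12))$. For small $a>0$, the densities $p=1-aS$ and $q=1+aS$ have uniform marginals. They lie in $\mathcal H_{m,\epsilon}$ with $\epsilon=a^2/2+O(a^4)$. The risk gap (4) equals $a$, while the moment and sampling terms vanish as $k\to\infty$.

### 5.2 Arbitrary Densities and Mixed Moments

Let $\mathcal V$ be any $D$-dimensional space of polynomials in $x_1,\dots,x_d$ that contains the constants. For $b\ge1$, define

$$
\epsilon_b(p,q)=\inf\Big\{\tfrac12d_{\rm KL}(p,\tilde p)+\tfrac12d_{\rm KL}(q,\tilde q)\Big\}.
$$

The infimum runs over pairs of densities with $\tilde p=e^g\tilde q$ for some $g\in\mathcal V$ satisfying $\|g\|_\infty\le b$. Thus $\epsilon_b(p,q)=0$ whenever $p=e^gq$ for such a $g$. The density $q$ may be discontinuous, unbounded or zero on large sets, and its coordinates may depend on each other arbitrarily.

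By the Kiefer–Wolfowitz theorem [12], there are a probability measure $\omega$ on the cube and an $L^2(\omega)$-orthonormal basis $\psi=(\psi_1,\dots,\psi_D)^\top$ of $\mathcal V$ with $|\psi(x)|^2\le D$ on the whole cube.

Let $N$ be the smallest odd integer with $N\ge4\log(1/\delta)$, and assume $n=\lfloor k/(3N)\rfloor\ge1$. Form $N$ disjoint groups. Each group has batches $0,1,2$, and each batch has $n$ source and $n$ target points. Within a group, let $\Delta_j$ be the difference between the source and target averages of $\psi$ in batch $j$. Compute

$$
\Delta_1^\top W\Delta_2,\qquad\text{where}\quad W=\Big(\frac1n\sum_{x\in\text{batch }0}\psi(x)\psi(x)^\top+\frac DnI\Big)^{-1}. \tag{5}
$$

Let $\hat Q$ be the median of these $N$ values, and put $\bar Q=\hat Q_++\sqrt{\min\{D,n\}}/n$.

**Theorem 3.** *For all densities $p,q$ and every $b\ge1$, with probability at least $1-\delta$,*

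$$
d_{\rm JS}(p,q)\le\Gamma_b:=\epsilon_b(p,q)+Cb\Big(\bar Q+\sqrt{\bar QD/n}\Big).
$$

*On this event, (3) holds with $\Gamma=\Gamma_b$ for all $f\in\mathcal F$. If $\int\psi\,p=\int\psi\,q$, then with probability at least $1-\delta$,*

$$
\Gamma_b\le\epsilon_b(p,q)+Cb\min\Big\{\frac{D^{3/4}}{n},\frac{D^{1/2}}{n^{3/4}}\Big\}.
$$

For fixed $b$ and $\delta$, the last term is small as soon as $k\gg D^{2/3}$. This rate cannot be improved.

**Theorem 4.** *Let $d=1$ and $\mathcal V=\mathbb R_{D-1}[x]$ with $D\ge C$. Suppose that a statistic $\Psi$ satisfies $d_{\rm JS}(p,q)\le\epsilon_1(p,q)+\Psi$ with probability at least $2/3$ for all $p,q$. If $\Psi\le\rho$ with probability at least $2/3$ whenever $p=q$, then*

$$
\rho\ge c\min\{1,\ D^{3/4}/k,\ D^{1/2}/k^{3/4}\}.
$$

## 6 Proofs

### 6.1 Risk, Divergence and Entropy

**Proof of Lemma 1.** Put $\eta=(q-p)/(p+q)$. The inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ on $[-1,1]$ gives

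$$
d_{\rm JS}(p,q)\ge\frac12\int\eta^2\nu=\frac14\int\frac{(p-q)^2}{p+q}. \tag{6}
$$

Fix $f'\in\mathcal F$. Let $E=\{f\ne f'\}$, $a=\int_Ep$ and $y=\int_E(q-p)$. Since $\int\eta\nu=0$, we have $y=2\int(1_E-\nu(E))\eta\nu$. By Cauchy–Schwarz and (6),

$$
y^2\le8\nu(E)(1-\nu(E))\Gamma .
$$

Hence $y\le\sqrt{2\Gamma}$. Since $\nu(E)=a+y/2$, also $y^2\le8a\Gamma+4y\Gamma$, and so $y\le\sqrt{8a\Gamma}+4\Gamma$.

The triangle inequality gives $R_q(f)\le a+y+R_q(f')$ and $a\le R_p(f)+R_p(f')$. Let $f'$ approach the infimum defining $\lambda^*$. ∎

**Proof of Lemma 2.** Since $d_{\rm JS}(p,q)=h(\nu)-\frac12h(p)-\frac12h(q)$,

$$
d_{\rm JS}(p,q)=\frac{\epsilon(p)+\epsilon(q)}2-\epsilon(\nu)+\Lambda,\qquad \Lambda=h(\nu^*)-\tfrac12h(p^*)-\tfrac12h(q^*).
$$

It suffices to show $0\le\Lambda\le\frac14\sum_iJ_i$.

The density $(p^*+q^*)/2$ has the same moments as $\nu^*$. Maximality of $h(\nu^*)$ and concavity of $h$ give $\Lambda\ge0$.

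Since $\int\sqrt{p^*q^*}\le1$, Gibbs' inequality and the equality of moments give

$$
h(\nu^*)\le-\frac12\int\nu^*\log(p^*q^*)=-\frac14\int(p^*+q^*)\log(p^*q^*).
$$

Therefore $\Lambda\le\frac14\int(p^*-q^*)\log(p^*/q^*)=\frac14\sum_iJ_i$. ∎

### 6.2 Structure of Smooth Densities

**Proof of Lemma 3.** (a) This is a version of the uniform estimate of [2] that is also used in [22]. We give a direct proof.

Let $P$ be the Taylor polynomial of $\log p_i$ at $1/2$ of degree $m-1$. The integral remainder and Cauchy–Schwarz give

$$
\|\log p_i-P\|_\infty\le\gamma:=\frac{5^{m-4}\,2^{1/2-m}}{(m-1)!\sqrt{2m-1}} .
$$

Since $p_i\ge e^{-B}$, (2) gives $\|g\|_\infty\le A\|g\|_{L^2(p_i)}$ on $\mathbb R_m[x]$, where $A=(m+1)e^{B/2}$.

We have $\gamma A\le1/5$. For $m=2,\dots,6$, this product is below $0.03$, $0.07$, $0.13$, $0.18$ and $0.196$, respectively. Passing from $m$ to $m+1$ multiplies it by

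$$
\frac{5e^{3/4}}{2m}\cdot\frac{m+2}{m+1}\sqrt{\frac{2m-1}{2m+1}},
$$

which is less than one for $m\ge6$. In particular, $\gamma\le1/15$.

Let $\chi(w)=e^w-1-w$. The functional $\mathcal L(g)=\int\chi(g-\log p_i)\,p_i$ is convex on $\mathbb R_m[x]$. Its gradient vanishes at $\log p_i^*$, which is therefore a minimizer. For $|w|\le0.6$ we have $0.4w^2\le\chi(w)\le0.7w^2$. Thus $\mathcal L(P)\le0.7\gamma^2$.

If $\|g-P\|_\infty=1/2$, then $\|g-\log p_i\|_\infty\le0.6$ and

$$
\|g-\log p_i\|_{L^2(p_i)}\ge\frac1{2A}-\gamma\ge1.5\gamma .
$$

Hence $\mathcal L(g)\ge0.9\gamma^2>\mathcal L(P)$. By convexity, the minimizer lies within distance $1/2$ of $P$. So $\|\log(p_i^*/p_i)\|_\infty\le\frac12+\gamma<\log2$.

(b) We have $\sum_i\int p_i^*\log p_i^*=-h(p^*)\le-h(p)\le B$. With $g=\log p_i^*$, the $i$-th summand equals $\int(ge^g-e^g+1)$.

The function $ye^y-e^y+1$ is nonnegative, increases with $|y|$ on each half-line, and is at least $y^2/4$ on $[-1,1]$. If $\|g\|_\infty>1$, replacing $g$ by $g/\|g\|_\infty$ decreases the integral. By (2), the summand is then at least $1/(4(m+1)^2)$. There are at most $4B(m+1)^2\le6m^3$ such indices.

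(c) We use Rio's inequality [16]: martingale differences $Y_j$ satisfy

$$
\Big\|\sum_jY_j\Big\|_s^2\le(s-1)\sum_j\|Y_j\|_s^2\qquad(s\ge2).
$$

Let $\|\cdot\|_s$ refer to the uniform distribution on the cube, and put $\kappa=2m^2$. By (2),

$$
\|\langle u,\Phi\rangle\|_s\le\sqrt{(s-1)\kappa}\,|u| . \tag{7}
$$

Since $p\le e^B$ and $\int p=1$, Hölder's inequality gives

$$
\int|Y|\,p\le e^{B/(2m)}\|Y\|_{2m}\le e\|Y\|_{2m}. \tag{8}
$$

Apply (8) to $Y=|\langle u,\Phi\rangle|^s$ and use (7) with exponent $2ms$. This proves the first claim.

For the second, let $A$ now be a symmetric matrix with $m\times m$ blocks $A_{ji}$ and $\|A\|_F=1$. Then $Y=\Phi^\top A\Phi-\operatorname{tr}A$ is the sum of the martingale differences

$$
Y_j=\phi(x_j)^\top A_{jj}\phi(x_j)-\operatorname{tr}A_{jj}+2\sum_{i<j}\phi(x_j)^\top A_{ji}\phi(x_i).
$$

Use (2) for the first two terms, and (7) conditionally on $x_j$ for the sum. This gives

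$$
\|Y_j\|_s\le2\kappa\|A_{jj}\|_F+2\kappa\sqrt{s-1}\Big(\sum_{i<j}\|A_{ji}\|_F^2\Big)^{1/2}\le2\kappa\sqrt s\Big(\sum_{i\le j}\|A_{ji}\|_F^2\Big)^{1/2}.
$$

Rio's inequality yields $\|Y\|_s\le2\kappa s$. By (8), $\operatorname{tr}(A(G_p-I))=\int Yp\le8em^3\le22m^3$. Take the supremum over $A$. ∎

### 6.3 Concentration of the Debiased Distance

**Proof of Lemma 4.** Let $v=\mu_p-\mu_q$, and let $Z=\Phi(x)-\Phi(x')-v$ for independent $x\sim p$ and $x'\sim q$. Put $M=2(G_p+G_q+I)$. By Lemma 3(c),

$$
M\succeq I,\qquad\|M\|_{\rm op}\le Cm^3,\qquad\|M\|_F\le6\sqrt{dm}+88m^3 .
$$

The centered variable $Y=\langle u,Z\rangle$ has $L^s$-norm at most $12m^{3/2}\sqrt s\,|u|$. For $|u|\le cm^{-3}$, it follows that $\mathbb Ee^{4|Y|}\le C$ and

$$
\mathbb E\,Y^4e^{2|Y|}\le Cm^6|u|^4\le|u|^2 .
$$

Since $e^y\le1+y+y^2+y^4e^{2|y|}$, we obtain $\mathbb Ee^{\langle u,Z\rangle}\le e^{u^\top Mu/2}$ for these $u$.

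Put $n=k/2$, $\xi=\Delta^{(1)}-v$ and $\xi'=\Delta^{(2)}-v$. These are independent averages of $n$ copies of $Z$. For every $w\ne0$ and $0<s\le4t$,

$$
\mathbb P\Big(\langle w,\xi\rangle>\sqrt{2s/n}\,|M^{1/2}w|\Big)\le e^{-s}. \tag{9}
$$

This is Chernoff's bound with $u=\sqrt{2s/n}\,w/|M^{1/2}w|$. The choice is admissible for large $C_1$, because $|u|\le\sqrt{8t/n}$.

Next we bound $|M^{1/2}\xi|$. Let $z$ be an independent standard Gaussian vector, and let $L=\|M\|_F+\sqrt{8t}\,\|M\|_{\rm op}$. Gaussian concentration gives $\mathbb P(|Mz|>L)\le e^{-4t}$. Applying (9) with $w=M^{1/2}z$ and $s=4t$, we get

$$
\mathbb P\big(\langle z,M^{1/2}\xi\rangle>\sqrt{8t/n}\,L\big)\le2e^{-4t}.
$$

Given any $\xi$ with $|M^{1/2}\xi|>\sqrt{8/n}\,L$, this event has probability at least $\mathbb P(z_1\ge\sqrt t)\ge e^{-2t}$. Hence

$$
\mathbb P\big(|M^{1/2}\xi|>\sqrt{8/n}\,L\big)\le2e^{-2t}\le e^{-t}.
$$

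Now apply (9) with $s=t$ and both signs to $\langle v,\xi\rangle$, to $\langle v,\xi'\rangle$, and, conditionally on $\xi$, to $\langle\xi,\xi'\rangle$. With probability at least $1-7e^{-t}$,

$$
|\langle\xi,\xi'\rangle|\le\frac{8\sqrt t\,L}{k},\qquad
|\langle v,\xi+\xi'\rangle|\le2|v|\sqrt{\frac{2t\|M\|_{\rm op}}n}\le\frac{|v|^2}4+\frac{16t\|M\|_{\rm op}}k .
$$

The lemma follows from $\hat U-|v|^2=\langle v,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$. ∎

### 6.4 Learning Bound for Smooth Densities

**Proof of Theorem 1.** Take $C_0\ge C_1$. If $k<C_1m^6t$, then $r_k>1$ and both claims are immediate. So assume $k\ge C_1m^6t$, and write $v=\mu_p-\mu_q$.

(a) Let $g_i=\log(p_i^*/q_i^*)\in\mathbb R_m[x]$. Equality of moments and the mean value theorem give, respectively,

$$
J_i=\int g_i(p_i-q_i)\le\|g_i\|_{L^2}|v_i|,\qquad J_i\ge\int g_i^2\min\{p_i^*,q_i^*\}. \tag{10}
$$

Let $S$ be the set of indices with $\|\log p_i^*\|_\infty>1$ or $\|\log q_i^*\|_\infty>1$. It is deterministic, and by Lemma 3(b) it has at most $12m^3$ elements.

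For $i\notin S$, (10) gives $J_i\le e|v_i|^2\le3|v_i|^2$. On the event of Lemma 4,

$$
\frac14\sum_{i\notin S}J_i\le\frac34|v|^2\le\hat U+\frac{48\sqrt{dmt}+C_1m^3t}k. \tag{11}
$$

Now let $i\in S$. By Lemma 3(a), $\|g_i\|_\infty\le2B+2\log2\le3m-4$. Using $y\coth(y/2)\le2+|y|$, we get

$$
\int g_i^2(p_i+q_i)\le2\int g_i^2(p_i^*+q_i^*)\le2\int(2+|g_i|)\,g_i(p_i^*-q_i^*)\le6mJ_i .
$$

Pair the source and target points. For a pair $(x,x')$, the variable $g_i(x_i)-g_i(x_i')$ has mean $J_i$, variance at most $6mJ_i$, and deviation from its mean at most $12m$. The variable $g_i(x_i)^2+g_i(x_i')^2$ lies in $[0,18m^2]$ and has mean at most $6mJ_i$. By Bernstein's inequality, each of

$$
\hat E_pg_i-\hat E_qg_i\ge J_i/2,\qquad\hat E_pg_i^2+\hat E_qg_i^2\le12mJ_i \tag{12}
$$

fails with probability at most $e^{-kJ_i/(64m)}$.

Suppose (12) holds. Then $\hat H_i\ge J_i/(48m)$. Also $\|g_i\|_{L^2}^2\le2e^BJ_i$ by (10) and Lemma 3(a), so

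$$
J_i/2\le\sqrt{2e^BJ_i}\,|\hat\mu_{p,i}-\hat\mu_{q,i}| .
$$

Together these give $J_i/4\le\hat T_i$.

Put $t'=t+\log(24m^3)$. With probability at least $1-e^{-t}$, (12) holds for all $i\in S$ with $J_i\ge64mt'/k$. Then

$$
\frac14\sum_{i\in S}J_i\le\hat T+\frac{192m^4t'}k\le\hat T+\frac{Cm^5t}k .
$$

Add (11) and apply Lemmas 2 and 1. The total failure probability is at most $8e^{-t}=\delta$.

(b) Write $J=d_{\rm JS}(p,q)$. Lemma 2 gives $\epsilon(p,q)\le J$. Cauchy–Schwarz, (6) and Lemma 3(c) give $|v|^2\le4\|G_p+G_q\|_{\rm op}J\le Cm^3J$. So $\hat U_+\le Cm^3J+r_k$ on the event of Lemma 4. It remains to bound $\hat T$.

Fix $i$. Let $a_j<b_j$ be the ordered $i$-th coordinates of the $j$-th pair. Set $\zeta_j=1$ if $a_j$ comes from the source, and $\zeta_j=-1$ otherwise. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto

$$
\{(g(a_j)-g(b_j))_{j\le k}:g\in\mathbb R_m[x]\}.
$$

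Its rank is at most $m$. Since $(g(a_j)-g(b_j))^2\le2g(a_j)^2+2g(b_j)^2$, we have $\hat H_i\le2|\Pi\zeta|^2/k$.

Given all the $a_j,b_j$, the signs are independent. Their means are

$$
\bar\zeta_j=\frac{\pi-\pi'}{\pi+\pi'}(a_j,b_j),\qquad \pi=p_i\otimes q_i,\quad\pi'=q_i\otimes p_i .
$$

By subadditivity of the squared Hellinger distance over products, (6) and data processing,

$$
\mathbb E\bar\zeta_j^2=\frac12\iint\frac{(\pi-\pi')^2}{\pi+\pi'}\le\iint(\sqrt\pi-\sqrt{\pi'})^2\le2\int(\sqrt{p_i}-\sqrt{q_i})^2\le8J .
$$

The $\bar\zeta_j^2$ are independent and lie in $[0,1]$, so $\mathbb Ee^{|\bar\zeta|^2}\le e^{16kJ}$. With an independent standard Gaussian vector $z$, Hoeffding's lemma gives

$$
\mathbb Ee^{|\Pi(\zeta-\bar\zeta)|^2/4}=\mathbb Ee^{\langle\Pi z,\zeta-\bar\zeta\rangle/\sqrt2}\le\mathbb Ee^{|\Pi z|^2/4}\le2^{m/2}.
$$

Apply Markov's inequality to both bounds and take a union bound over $i$. With probability at least $1-e^{-t}$,

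$$
\hat T\le144m^4\max_i\hat H_i\le Cm^4\Big(J+\frac{m+t+\log d}k\Big).
$$

Finally, $m^4\log d\le2\sqrt d+8m^4\log m$. Hence $\hat T\le C(m^4J+r_k)$. ∎

### 6.5 Optimality for Smooth Densities

**Proof of Theorem 2.** Put

$$
\sigma=c_0\min\{1,(dmt)^{1/4}/\sqrt k\},\qquad\alpha=\sigma/\sqrt d,
$$

where $c_0\in(0,1]$ is sufficiently small in terms of $K$. All other constants are absolute. Since $1\le t\le d/m$,

$$
\alpha^2\le1/m,\qquad k\alpha^2\le c_0^2,\qquad kd\alpha^4\le c_0^4,\qquad k^2d\alpha^4/m\le c_0^4t. \tag{13}
$$

*Construction.* For $1\le a\le m-1$, let $\theta_a$ be the Chebyshev polynomial $T_a(2x-1)$ minus its mean on $[0,1]$. That mean has modulus at most $1/3$, and $\int_0^1T_a(2x-1)^2dx\ge1/3$. So $\|\theta_a\|_\infty\le2$ and $2/9\le\int\theta_a^2\le1$.

Lebesgue measure has density at most $\pi/2$ with respect to the arcsine law on $[0,1]$. Bessel's inequality for that law therefore gives

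$$
\sum_a\Big(\int\theta_a\theta_{a'}\Big)^2\le\frac\pi4\int\theta_{a'}^2\le1. \tag{14}
$$

Draw $g_1,\dots,g_d$ independently and uniformly from $\{\pm\theta_1,\dots,\pm\theta_{m-1}\}$. Define

$$
u_j=\frac{e^{\alpha g_j}}{\int e^{\alpha g_j}}-1=\alpha g_j+O(\alpha^2),\qquad F(x)=\frac12\operatorname{Im}\prod_{j=1}^d\big(1+2\mathrm i\,u_j(x_j)\big).
$$

Take $p=1$ and $q=1+F$.

*Membership in the class.* We have $|F|\le\frac12\exp(2\sum_j\|u_j\|_\infty^2)\le\frac34$. Hence $|\log q|\le\log4\le B$. Expanding the product gives the orthogonal decomposition

$$
F=\sum_{A\subseteq\{1,\dots,d\},\ |A|\text{ odd}}(-1)^{(|A|-1)/2}\,2^{|A|-1}\prod_{j\in A}u_j(x_j). \tag{15}
$$

Since $\int u_j=0$, the function $q$ is a density with marginals $q_j=1+u_j$. Their logarithms are polynomials of degree less than $m$. Thus $q\in\mathcal H_m$ and $q^*=\prod_jq_j$.

*Risk gap.* Let $F_1=\sum_ju_j(x_j)$, $F_3=F-F_1$ and $V=\int F_1^2$. Then $c\sigma^2\le V\le C\sigma^2$. By (15),

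$$
\int F_3^2\le\sum_{\ell\ge3}\frac{(4V)^\ell}{\ell!}\le C\sigma^6 .
$$

Independence gives $\int F_1^4\le3V^2+V\max_j\|u_j\|_\infty^2\le C\sigma^4$. By Hölder's inequality, $\int|F_1|\ge V^{3/2}(\int F_1^4)^{-1/2}\ge c\sigma$. Therefore $\|p-q\|_{L^1}\ge c\sigma$.

*Entropy deficit.* Since $|F|\le1$, we have $|F|^3\le8|F_1|^3+4F_3^2$, and so $\int|F|^3\le C\sigma^3$. For $|y|\le3/4$, $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$. Hence

$$
\epsilon(q)=\int q\log q-\sum_j\int q_j\log q_j=\frac12\int F_3^2+O(\sigma^3+d\alpha^3)\le C\sigma^3 .
$$

Apply the hypothesis to the labels and classifiers in (4). For each $q$ in the construction, with probability at least $1-\delta$,

$$
\Psi\ge c\sigma-CK\sigma^{3/2}\ge c_1\sigma, \tag{16}
$$

where $c_1>0$ is absolute once $c_0$ is small enough.

*Second moment.* Let $P_0$ be the law of the two samples when $p=q=1$. Let $P_1$ be their law averaged over the random $q$. Use primes for an independent copy of the construction, and put $y_j=\int u_ju_j'$. These variables are independent and satisfy

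$$
|y_j|\le C\alpha^2,\qquad0\le\mathbb Ey_j=\int(\mathbb Eu_j)^2\le C\alpha^4,\qquad\mathbb Ey_j^2\le C\Big(\frac{\alpha^4}m+\alpha^6\Big)\le\frac{C\alpha^4}m .
$$

Here we used $\mathbb Eg_j=0$, (14) and (13). By (15),

$$
\int FF'=\frac18\Big[\prod_j(1+4y_j)-\prod_j(1-4y_j)\Big]\le C\Big(\Big|\sum_jy_j\Big|+d\alpha^4\Big).
$$

The inequality follows from $1+y\le e^y$, from $1-y\ge e^{-y-y^2}$ for $|y|\le1/2$, and from $\sum_j|y_j|\le C\sigma^2$.

By (13), $Ck|y_j|\le1$ for small $c_0$. Use $e^{|y|}\le e^y+e^{-y}$, and $e^y\le1+y+y^2$ for $|y|\le1$. We obtain

$$
\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E\Big(1+\int FF'\Big)^k\le2\exp\Big(Ckd\alpha^4+\frac{Ck^2d\alpha^4}m\Big)\le2e^{t/4}.
$$

Suppose $\rho<c_1\sigma$. The event $\{\Psi>\rho\}$ has $P_0$-probability at most $\delta$. By (16), its $P_1$-probability is at least $1-\delta$. Cauchy–Schwarz then gives

$$
\frac{49}{64}\le(1-\delta)^2\le2\delta e^{t/4}=2\cdot8^{1/4}\delta^{3/4}\le\frac1{\sqrt2},
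$$

a contradiction. ∎

### 6.6 Arbitrary Densities

**Proof of Theorem 3.** In this proof, put $v=\int\psi(p-q)$, $G_p=\int\psi\psi^\top p$ and $\beta=\sqrt{\min\{D,n\}}/n$. We first consider one group.

*Variance after normalization.* Let $z_j=\psi(x^{(j)})/\sqrt n$, where $x^{(1)},\dots,x^{(n)}$ are the source points of batch $0$ and $x^{(n+1)},x^{(n+2)}$ are two further independent points from $p$. Since $W\preceq(n/D)I$, the numbers $w_{jl}=z_j^\top Wz_l$ satisfy $w_{jj}\le1$.

Let $W_+=(W^{-1}+z_{n+1}z_{n+1}^\top+z_{n+2}z_{n+2}^\top)^{-1}$. The Woodbury identity gives

$$
z_{n+1}^\top W_+z_{n+2}=\frac{w_{n+1,n+2}}{(1+w_{n+1,n+1})(1+w_{n+2,n+2})-w_{n+1,n+2}^2},
$$

and the denominator lies in $[1,4]$.

The matrix $(z_j^\top W_+z_l)_{j,l\le n+2}$ has rank at most $\min\{D,n+2\}$. Its eigenvalues lie in $[0,1]$, because $W_+^{-1}\succeq\sum_{j\le n+2}z_jz_j^\top$. By exchangeability, its off-diagonal entries all have the same distribution. Therefore

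$$
\mathbb E\|W^{1/2}G_pW^{1/2}\|_F^2=n^2\,\mathbb Ew_{n+1,n+2}^2\le\frac{16n^2\min\{D,n+2\}}{(n+1)(n+2)}\le16\min\{D,n\}.
$$

The same holds for $G_q$.

Given $W$, the vectors $W^{1/2}\Delta_1$ and $W^{1/2}\Delta_2$ are independent. They have a common covariance matrix $\Sigma\preceq W^{1/2}(G_p+G_q)W^{1/2}/n$, so $\mathbb E\|\Sigma\|_F^2\le64\beta^2$. The statistic $Y=\Delta_1^\top W\Delta_2$ has conditional mean $Q=v^\top Wv$ and conditional variance at most $2Q\|\Sigma\|_F+\|\Sigma\|_F^2$. By the inequalities of Markov and Chebyshev, with probability at least $0.95$,

$$
|Y-Q|\le C\sqrt{Q\beta+\beta^2}\le Q/2+C\beta. \tag{17}
$$

*A fixed polynomial.* Let $g=\langle a,\psi\rangle$ with $\|g\|_\infty\le b$. Then $|a|=\|g\|_{L^2(\omega)}\le b$. By (5),

$$
\mathbb E\,a^\top W^{-1}a\le2\|g\|_{L^2(\nu)}^2+b^2D/n .
$$

Also $\langle a,v\rangle^2\le Q\,a^\top W^{-1}a$. By Markov's inequality and (17), with probability at least $0.9$,

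$$
\int g(p-q)\le C\sqrt{Y_++\beta}\,\Big(\|g\|_{L^2(\nu)}+b\sqrt{D/n}\Big). \tag{18}
$$

By Hoeffding's inequality, (18) holds in a majority of the groups with probability at least $1-e^{-0.32N}\ge1-\delta$. Its right side is a deterministic nondecreasing function of $Y$. So it then holds with $Y=\hat Q$.

*The divergence.* Let $\tilde p=e^g\tilde q$ be an admissible pair for which $\tilde\epsilon=\frac12d_{\rm KL}(p,\tilde p)+\frac12d_{\rm KL}(q,\tilde q)$ is finite. Such pairs exist, for example $\tilde p=\tilde q=\nu$. With $\tilde\nu=(\tilde p+\tilde q)/2$,

$$
\tilde p=\frac{e^{g/2}}{\cosh(g/2)}\,\tilde\nu,\qquad\tilde q=\frac{e^{-g/2}}{\cosh(g/2)}\,\tilde\nu .
$$

Substitution gives the logistic form of the divergence, familiar from variational divergence estimation [14]:

$$
d_{\rm JS}(p,q)=\tilde\epsilon-d_{\rm KL}(\nu,\tilde\nu)+\frac14\int g(p-q)-\int\log\cosh(g/2)\,\nu .
$$

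Comparing derivatives shows $\log\cosh y\ge y^2/(2+|y|)$. The last integral is therefore at least $\|g\|_{L^2(\nu)}^2/(10b)$. Insert (18) and maximize over the value of $\|g\|_{L^2(\nu)}$. With probability at least $1-\delta$,

$$
d_{\rm JS}(p,q)\le\tilde\epsilon+Cb\Big(\bar Q+\sqrt{\bar QD/n}\Big).
$$

These events decrease as $\tilde\epsilon$ decreases to $\epsilon_b(p,q)$. This proves the first claim.

If $v=0$, then $Q=0$. By (17) and the same majority argument, $\bar Q\le C\beta$ with probability at least $1-\delta$. Since $\beta\le D/n$, we get $\Gamma_b\le\epsilon_b(p,q)+Cb\sqrt{\beta D/n}$. This is the second claim. ∎

**Proof of Theorem 4.** We use the following lower bound of Diakonikolas and Kane [8]. Let $\ell\ge C$ and $0<\gamma\le c$. For distributions $P,Q$ on $\ell$ points, distinguishing $P=Q$ from $\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2\ge\gamma$ with probability $2/3$ requires

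$$
k\ge c\min\{\ell^{2/3}\gamma^{-4/3},\ \ell^{3/4}\gamma^{-1}\}. \tag{19}
$$

We may assume that $\rho$ is positive and smaller than a suitable absolute constant. Take $\ell=\lfloor D/2\rfloor$ and $\gamma=108\rho$.

Place disjoint intervals of equal length around the $\ell$ Chebyshev nodes of $[0,1]$. Let $p$ and $q$ spread the masses $(2P_j+Q_j)/3$ and $(P_j+2Q_j)/3$, respectively, uniformly over the $j$-th interval. Samples of size $k$ from $p,q$ can be simulated from samples of size $k$ from $P,Q$. By (6),

$$
d_{\rm JS}(p,q)\ge\frac1{36}\sum_j\frac{(P_j-Q_j)^2}{P_j+Q_j}\ge\frac1{36}\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2 .
$$

On each interval, $\log(p/q)$ is a constant in $[-\log2,\log2]$. We take this constant to be zero if the interval has no mass. Let $g$ be the Hermite–Fejér interpolant of these values at the nodes. It has degree at most $2\ell-1\le D-1$, and at every point it is a convex combination of the values [19, Chapter 14]. So $g\in\mathcal V$ and $\|g\|_\infty\le\log2$.

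Take $\tilde q=q$ and $\tilde p=e^gq/\int e^gq$. The interpolants form an equicontinuous family. As the intervals shrink, $\log\int e^gq$ and $d_{\rm KL}(p,\tilde p)$ therefore tend to zero uniformly in $P,Q$. Fix their length so that $\epsilon_1(p,q)\le\rho$ for all $P,Q$.

Under the alternative, $d_{\rm JS}(p,q)\ge3\rho$, so $\Psi\ge2\rho$ with probability at least $2/3$. Rejecting when $\Psi>\rho$ thus solves the testing problem. Solving (19) for $\gamma$ completes the proof. ∎

## 7 Discussion

Transfer can be certified long before the moment vectors can be estimated. On the class of [22], the leading sample requirement is the square root of the number of moments. For arbitrary densities whose log-ratio is a bounded polynomial, the exponent for bounding the divergence is $2/3$. In both cases the distance between sample moments has to be debiased.

The optimality statements have limits. Theorem 2 matches the full sampling term of Theorem 1 when $d\ge m^{11}\log(8/\delta)$, and matches it up to a power of $m$ in the rest of its range. It concerns bounds of the form (1), in which the statistic does not depend on $\epsilon$. Theorem 4 concerns the divergence bound for fixed $b$ and $\delta$. We do not claim that the factors $m^6$ and $m^4$ in Theorem 1, or the factor $b$ in Theorem 3, are optimal. Finally, like $\epsilon$ and $\lambda^*$ in (1), the terms $\epsilon(p,q)$ and $\epsilon_b(p,q)$ describe the domains and are not estimated from the samples.
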